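\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\Ubox}{\boldsymbol{U}_{a_{\min}}^{a_{\max}}}
\newcommand{\Ia}{I_{\mathrm a}}
\newcommand{\Ih}{I_{\mathrm h}}
\newcommand{\dsafe}{d_{\mathrm{safe}}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Acc}{Acc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Existence of Optimal Controls for Mixed-Autonomy Platoons\\
{\large A Short Proof for the Bando-Follow-the-Leader Model\\ with Bounded Controls and Costs Convex in the Control}}
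\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the existence theorem of Alanqary, Bayen, Gong, Gollakota, Keimer and Pandian for the optimal control of a single-lane platoon over a finite time horizon. Human drivers obey the Bando-follow-the-leader model. Autonomous vehicles have bounded accelerations and must keep a safety distance, and neither they nor the leader may reverse. For nonnegative continuous costs that are convex in the control, a minimizer exists whenever there is an admissible control, which is the case if the initial gaps exceed the safety distance and sufficiently hard braking is allowed. One differential inequality excludes collisions of the human drivers and makes all trajectories uniformly Lipschitz. The Arzel\`a--Ascoli theorem then gives a candidate, and Jensen's inequality shows that it is optimal. The proof needs no stability estimate for the control-to-state map, no weak topology and no lower semicontinuity theorem.
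\end{abstract}

\section{Introduction}
Dense traffic can break into stop-and-go waves on a road that has no bottleneck at all \cite{sugiyama}. Field experiments show that even one autonomous vehicle (AV) among human-driven vehicles (HVs) can damp these waves \cite{stern}. To measure how much can be gained in this way, Alanqary et al.\ \cite{source} pose an optimal control problem for a platoon behind a prescribed leader, with the accelerations of the AVs as controls. Their main theorem \cite[Theorem 4.3]{source} states that this problem has a minimizer if the AVs may brake hard enough. The setting is a finite time horizon, bounded controls, Bando-follow-the-leader (Bando-FtL) dynamics for the HVs, and nonnegative $C^1$ costs that are convex in the control.

The purpose of this note is to prove that theorem more simply. We use two observations. First, for an HV with velocity $v$ and headway $h$, the quantity $v+\beta/h$ grows at most linearly in time, where $\beta>0$ is a parameter of the model. Both summands are nonnegative, so this bounds the velocity from above and the headway from below at once. Second, the average of a control over a time window is a difference quotient of a velocity, and therefore converges whenever the velocities do. As a result, the whole proof can be carried out with uniformly convergent trajectories. Our hypotheses are slightly weaker than those of \cite{source}; see Remark~\ref{rem:hyp}.

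\subsection{Traffic Modeling}
The Bando-FtL model adds to the optimal velocity model of Bando et al.\ \cite{bando} a term that is singular at zero headway. Gong and Keimer \cite{gong} proved its well-posedness on finite horizons, with bounds on headway, velocity and acceleration, and \cite{source} quotes their theorem. Cao, Gong and Keimer \cite{cao} obtained headway bounds that are uniform in time, under further assumptions that include a positive lower bound on the leader's speed. They integrate the singular term, distinguish three cases, and compare the headway with the root of a quadratic. The singular term is also integrated in \cite[Lemma 4.1]{source}.

We rely on the same integrability, but a crude bound is enough for us and we prove it directly. The quantity $v+\beta/h$ is not new. It is the Lagrangian marker of the Aw--Rascle model \cite{awrascle}, which Aw, Klar, Materne and Rascle \cite{akmr} related to follow-the-leader dynamics. Cao et al.\ \cite{nonlocal} recently used such a marker to prove well-posedness of a nonlocal model in which it is conserved.

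\subsection{Existence of optimal controls}
The only earlier proof of the theorem that we know is the one in \cite{source}. Besides the theorem of \cite{gong} and the construction of one admissible control, it has three ingredients: a Gr\"onwall estimate, propagated along the platoon, which shows that the states depend continuously on the controls in the weak-star topology; the Banach--Alaoglu theorem; and the weak lower semicontinuity of convex integral functionals. We keep the admissible control of \cite{source}, in which every AV brakes to a stop, and we invoke neither \cite{gong} nor these three ingredients.

The devices that take their place are classical. Extracting a limit of the trajectories and recovering the control afterwards goes back to Filippov \cite{filippov}. Combining integral averages with Jensen's inequality is familiar from the calculus of variations, in particular from the work of Serrin \cite{serrin}. We use no theorem from these papers, since in the present problem each device takes only a few lines.

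\subsection{Outline}
Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:model} specifies the car-following model and proves the a priori bounds and feasibility. Section~\ref{sec:analysis} proves that a minimizer exists.

\section{Problem Setup}\label{sec:setup}
Fix a horizon $T>0$ and a vehicle length $l>0$. The leader has index $0$, and its followers are numbered from front to back by $I=\{1,\dots,n\}$. The set $I$ is partitioned into nonempty sets $\Ia$ of AVs and $\Ih$ of HVs. Vehicle $i\in I$ has position $x_i$, velocity $v_i$ and headway
\[
h_i\coloneqq x_{i-1}-x_i-l,
\]
with initial values $x_{\circ,i}$, $v_{\circ,i}$ and $h_{\circ,i}$. The state of the platoon is $\by=(\bx,\bv)\in\R^{2n}$.

\begin{assumption}[Leader and initial data]\label{ass:data}
The leader's trajectory $x_0\in C^1([0,T])$ is prescribed, and $v_0\coloneqq\dot x_0\ge0$. A safety distance $\dsafe>0$ is given, and $v_{\circ,i}\ge0$ and $h_{\circ,i}>\dsafe$ for all $i\in I$.
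\end{assumption}

\begin{definition}[Bounded controls]\label{def:box}
For $a_{\min}<0<a_{\max}$, let $\Ubox$ consist of all $\bu\in L^\infty((0,T);\R^n)$ such that $u_i=0$ for $i\in\Ih$ and, for $i\in\Ia$,
\[
a_{\min}\le u_i\le a_{\max}\ \text{ a.e.},\qquad v_{\circ,i}+\int_0^t u_i(s)\dd s\ge0\quad\text{for all }t\in[0,T].
\]
\end{definition}

\begin{definition}[Platoon dynamics]\label{def:dyn}
Let $\Acc\colon\R_{>0}\times\R^2\to\R$ be a car-following law. A solution for the control $\bu\in\Ubox$ is an absolutely continuous function $\by\colon[0,T]\to\R^{2n}$ that takes the given initial value, has $h_i>0$ on $[0,T]$ for $i\in\Ih$, and satisfies almost everywhere
\begin{equation}\label{eq:dyn}
\dot x_i=v_i\quad(i\in I),\qquad
\dot v_i=u_i\quad(i\in\Ia),\qquad
\dot v_i=\Acc(h_i,v_i,v_{i-1})\quad(i\in\Ih).
\end{equation}
\end{definition}

Throughout, $\Acc$ is the Bando-FtL law of Definition~\ref{def:bando}. Theorem~\ref{th:wp} shows that there is then exactly one solution, which we denote by $\by[\bu]$.

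\begin{definition}[Admissible controls]\label{def:U}
The admissible set is
\[
\bU\coloneqq\big\{\bu\in\Ubox:\ h_i[\bu](t)\ge\dsafe\ \text{ for all }t\in[0,T],\ i\in\Ia\big\}.
\]
\end{definition}

\begin{definition}[The optimal control problem]\label{def:ocp}
Let $L\colon\R^{2n}\times\R^n\to\R_{\ge0}$ and $S\colon\R^{2n}\to\R_{\ge0}$ be continuous, with $L(\by,\cdot)$ convex for every $\by$. The problem is to minimize
\[
J(\bu)\coloneqq\int_0^T L\big(\by[\bu](t),\bu(t)\big)\dd t+S\big(\by[\bu](T)\big)\qquad\text{over }\bu\in\bU.
\]
\end{definition}

\section{Traffic Modeling}\label{sec:model}
We now fix the behavior of the human drivers and derive bounds that hold for all controls at once.

\begin{definition}[Bando-FtL law]\label{def:bando}
Let $\alpha,\beta>0$, and let $V\colon\R_{>0}\to\R_{\ge0}$ be locally Lipschitz with $\bar V\coloneqq\sup V<\infty$. Set
\[
\Acc(h,v,w)\coloneqq\alpha\big(V(h)-v\big)+\beta\,\frac{w-v}{h^2}.
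\]
\end{definition}

We use the Picard--Lindel\"of theorem in its usual form \cite[\S10]{walter}. If the right-hand side of an ODE is continuous on a relatively open set $D\subset[0,T]\times\R^d$ and locally Lipschitz in the state, then each initial point in $D$ at time $0$ gives a unique maximal solution. This solution is defined on all of $[0,T]$ if its graph stays in a compact subset of $D$.

\begin{theorem}[Well-posedness and uniform bounds]\label{th:wp}
Let Assumption~\ref{ass:data} hold, let $\Acc$ be as in Definition~\ref{def:bando}, and put
\[
K\coloneqq\max\Big\{\max_{[0,T]}v_0,\ \ \max_{i\in\Ia}\big(v_{\circ,i}+a_{\max}T\big),\ \ \max_{i\in\Ih}\Big(v_{\circ,i}+\frac{\beta}{h_{\circ,i}}+\alpha\bar VT\Big)\Big\}.
\]
For each $\bu\in\Ubox$, system \eqref{eq:dyn} has a unique solution, and on $[0,T]$
\begin{equation}\label{eq:bounds}
0\le v_i\le K\quad(i\in I),\qquad h_i\ge\beta/K\quad(i\in\Ih).
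\end{equation}
Moreover, $\by[\bu]$ is Lipschitz in time with a constant that does not depend on $\bu$.
\end{theorem}

\begin{proof}
We argue by induction on $i$. Suppose that $x_{i-1}\in C^1([0,T])$ has been determined and that $v_{i-1}\ge0$, as is the case for the leader. If $i\in\Ia$, we integrate $u_i$ twice, and $0\le v_i\le K$ by Definition~\ref{def:box}.

If $i\in\Ih$, let $(x_i,v_i)$ be the maximal solution in the region $h_i>0$. On its interval of existence,
\[
\dot v_i+\Big(\alpha+\frac{\beta}{h_i^2}\Big)v_i=\alpha V(h_i)+\frac{\beta v_{i-1}}{h_i^2}\ge0,
\]
so multiplying by an integrating factor shows that $v_i\ge0$. Since $\dot h_i=v_{i-1}-v_i$, it follows that
\begin{equation}\label{eq:marker}
\frac{\mathrm d}{\mathrm dt}\Big(v_i+\frac{\beta}{h_i}\Big)=\alpha\big(V(h_i)-v_i\big)\le\alpha\bar V.
\end{equation}
Hence $v_i+\beta/h_i\le K$, which gives both bounds in \eqref{eq:bounds}, and also $|x_i-x_{\circ,i}|\le KT$. The graph of the solution thus stays in a compact subset of the region $h_i>0$, and the solution exists on $[0,T]$. This completes the induction.

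Finally, all velocities lie in $[0,K]$, the AV accelerations lie in $[a_{\min},a_{\max}]$, and \eqref{eq:bounds} gives $|\dot v_i|\le\alpha(\bar V+K)+K^3/\beta$ for $i\in\Ih$. This is the uniform Lipschitz bound.
\end{proof}

Because no vehicle reverses, an AV is safe if it can stop within its initial gap. This is the argument of \cite[Corollary 3.4]{source}.

\begin{corollary}[Feasibility]\label{cor:feas}
Under the hypotheses of Theorem~\ref{th:wp}, the set $\bU$ is nonempty for every $a_{\min}<0$ with
\begin{equation}\label{eq:amin}
|a_{\min}|\ge\max_{i\in\Ia}\frac{v_{\circ,i}^2}{2(h_{\circ,i}-\dsafe)}.
\end{equation}
\end{corollary}

\begin{proof}
Let every AV apply $a_{\min}$ while it is moving and $0$ afterwards, so that $v_i(t)=\max\{v_{\circ,i}+a_{\min}t,0\}$. This control belongs to $\Ubox$, and AV $i$ travels at most $v_{\circ,i}^2/(2|a_{\min}|)\le h_{\circ,i}-\dsafe$. Since $v_{i-1}\ge0$, we get $h_i\ge\dsafe$ on $[0,T]$.
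\end{proof}

\begin{remark}[The braking threshold]
The threshold printed in \cite[eq.~(17)]{source} has $v_{\circ,i}$ in place of $v_{\circ,i}^2$. Solving the braking equations stated there gives the square. The existence theorem of \cite{source} is not affected.
\end{remark}

\section{Analysis of the optimal control problem}\label{sec:analysis}
We first take a limit of trajectories and read off its control. We then compare costs through time averages.

\subsection{Existence of a minimizer}

\begin{lemma}[Compactness of the admissible trajectories]\label{lem:compact}
Under the hypotheses of Theorem~\ref{th:wp}, for every sequence $(\bu^k)$ in $\bU$ there is $\bu\in\bU$ such that, along a subsequence, $\by[\bu^k]\to\by[\bu]$ uniformly on $[0,T]$.
\end{lemma}

\begin{proof}
The functions $\by[\bu^k]$ share their initial value and a Lipschitz constant. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a Lipschitz function $\by=(\bx,\bv)$. The inequalities
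\[
v_i\ge0\quad(i\in I),\qquad h_i\ge\dsafe\quad(i\in\Ia),\qquad h_i\ge\beta/K\quad(i\in\Ih)
\]
persist in the limit, and for $i\in\Ia$ the difference quotients of $v_i$ remain in $[a_{\min},a_{\max}]$. Define $u_i\coloneqq\dot v_i$ for $i\in\Ia$ and $u_i\coloneqq0$ for $i\in\Ih$. A Lipschitz function is the integral of its almost everywhere defined derivative, so $\bu\in\Ubox$.

For $i\in\Ih$, the arguments of $\Acc$ converge uniformly and, by \eqref{eq:bounds}, stay in a compact subset of $\R_{>0}\times\R^2$. Hence the values of $\Acc$ converge uniformly too, and the equations $\dot x_i=v_i$ $(i\in I)$ and $\dot v_i=\Acc(h_i,v_i,v_{i-1})$ $(i\in\Ih)$ pass to the limit in integrated form. Thus $\by=\by[\bu]$, and $\bu\in\bU$.
\end{proof}

\begin{theorem}[Existence of a minimizer]\label{th:main}
Let Assumption~\ref{ass:data} hold, let $a_{\min}<0<a_{\max}$, and let $L$, $S$ and $\Acc$ be as in Definitions~\ref{def:ocp} and~\ref{def:bando}. If $\bU\ne\emptyset$, and in particular if $a_{\min}$ satisfies \eqref{eq:amin}, then there is $\bu^*\in\bU$ with
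\[
J(\bu^*)=\inf_{\bu\in\bU}J(\bu).
\]
\end{theorem}

\begin{proof}
Let $m\in[0,\infty)$ be the infimum, and choose $\bu^k\in\bU$ with $J(\bu^k)\to m$. By Lemma~\ref{lem:compact}, we may assume that $\by^k\coloneqq\by[\bu^k]$ converges uniformly to $\by^*\coloneqq\by[\bu^*]$ for some $\bu^*\in\bU$. For $\bu\in\bU$ and $0<\tau<T$, consider the average
\[
\bu_\tau(t)\coloneqq\frac1\tau\int_t^{t+\tau}\bu(s)\dd s,\qquad t\in[0,T-\tau].
\]
Its $i$th component is $(v_i(t+\tau)-v_i(t))/\tau$ for $i\in\Ia$ and $0$ for $i\in\Ih$. Therefore $\bu^k_\tau\to\bu^*_\tau$ uniformly as $k\to\infty$ with $\tau$ fixed, and $\bu^*_\tau\to\bu^*$ almost everywhere as $\tau\to0$.

The $\by^k$ are uniformly bounded and uniformly Lipschitz, and $L$ is uniformly continuous on compact sets. So there are numbers $\varepsilon(\tau)$, tending to $0$ as $\tau\to0$, such that $|L(\by^k(t),\bz)-L(\by^k(s),\bz)|\le\varepsilon(\tau)$ for all $k$, all $|t-s|\le\tau$ and all $\bz\in[a_{\min},a_{\max}]^n$. Jensen's inequality for the convex function $L(\by^k(t),\cdot)$ gives
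\[
L\big(\by^k(t),\bu^k_\tau(t)\big)
\le\frac1\tau\int_t^{t+\tau}L\big(\by^k(t),\bu^k(s)\big)\dd s
\le\frac1\tau\int_t^{t+\tau}L\big(\by^k(s),\bu^k(s)\big)\dd s+\varepsilon(\tau).
\]
Integrate over $t\in[0,T-\tau]$ and add the final cost. Since $L\ge0$, and each $s$ lies in $[t,t+\tau]$ for a set of $t$ of measure at most $\tau$, we obtain
\begin{equation}\label{eq:avg}
\int_0^{T-\tau}L\big(\by^k(t),\bu^k_\tau(t)\big)\dd t+S\big(\by^k(T)\big)\le J(\bu^k)+T\varepsilon(\tau).
\end{equation}
As $k\to\infty$, uniform convergence yields
\[
\int_0^{T-\tau}L\big(\by^*(t),\bu^*_\tau(t)\big)\dd t+S\big(\by^*(T)\big)\le m+T\varepsilon(\tau).
\]
As $\tau\to0$, Fatou's lemma yields $J(\bu^*)\le m$.
\end{proof}

\begin{remark}[Comparison of the hypotheses]\label{rem:hyp}
In \cite{source} it is assumed that $x_0\in W^{2,\infty}((0,T))$ is nondecreasing, that $v_{\circ,i}\ge0$ and $h_{\circ,i}>d_\circ\ge\dsafe$ for some $d_\circ$, that $V$ is bounded, nonnegative, nondecreasing and $C^1$, and that $L$ and $S$ are nonnegative and $C^1$ with $L$ convex in the control. These conditions imply ours. The dynamics and the admissible set are the same, and Theorem~\ref{th:wp} gives the regularity $(\bx,\bv)\in W^{2,\infty}\times W^{1,\infty}$ used there. Hence Theorem~\ref{th:main} contains \cite[Theorem 4.3]{source}.
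\end{remark}

\begin{remark}[Continuity of the control-to-state map]
The convergence statement of \cite[Lemma 4.1]{source}, which we did not need, follows from Lemma~\ref{lem:compact}. Suppose that $\bu^k\in\bU$ converges weak-star to $\tilde\bu\in\bU$. The AV velocities then converge pointwise to those of $\tilde\bu$, so the control that Lemma~\ref{lem:compact} produces from any subsequence is $\tilde\bu$. Thus $\by[\bu^k]\to\by[\tilde\bu]$ uniformly. Unlike the Gr\"onwall argument in \cite{source}, this gives no quantitative estimate.
\end{remark}

\begin{remark}[Maximal headways and acceleration costs]
The numerical experiments in \cite{source} add the constraints $h_i\le d_{\max}$ for $i\in\Ia$, and the cost $\sum_{i\in\Ih}\int_0^T\Acc(h_i,v_i,v_{i-1})^2\dd t$, whose integrand is singular at $h_i=0$. Theorem~\ref{th:main} remains true with both additions, provided that the bounds on the controls are kept and some control in $\bU$ meets the new constraints. Indeed, the constraints persist under uniform limits. The new cost converges along the subsequence by the proof of Lemma~\ref{lem:compact}, so it can be carried through \eqref{eq:avg} together with $S$.
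\end{remark}

\subsection{Conclusion}
For Bando-FtL platoons on a finite horizon, with bounded controls and nonnegative continuous costs convex in the control, every feasible problem has a minimizer. The proof uses the specific form of the car-following law only to show that velocities stay nonnegative and to obtain \eqref{eq:marker}. The rest follows from uniform convergence of trajectories and time averages of the controls.

\end{document}
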